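\documentclass[a4paper]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\title{Bounds on Codes Correcting Long Tandem Duplications of Varying Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Lenz, Wachter-Zeh and Yaakobi showed that correcting $t$ tandem duplications of one fixed length is equivalent to correcting $t$ tandem deletions, and used this to bound the code size. We study how much of this equivalence remains when each error may have any length of at least $\ell$ and errors may overlap. Fix the alphabet size $q$, take logarithms to base $q$, and let $\log n\le\ell\le n/3$. Any number of deletions can be corrected with vanishing redundancy once $\ell-\log n\to\infty$. We prove that $t$ duplications can be corrected with vanishing redundancy if $\ell\ge\log n+164\,t\log\ell$, and that for $t\ge70$ the second term is necessary up to its constant. If $\ell/\log n\to\infty$, the largest such $t$ lies between $(1-o(1))\ell/\log\ell$ and $(2+o(1))\ell/\log\ell$. For $\ell\ge(1+\varepsilon)\log n$ and $t\ge(2+\varepsilon)\ell/\log\ell$, the optimal redundancy is $\Theta(\min\{n,t\log t\})$. Bounds obtained from deletion codes can therefore miss the optimal redundancy by a constant fraction of the block length.
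\end{abstract}

\section{Introduction}
Data stored in the DNA of a living organism is exposed to tandem duplications, which repeat a segment next to itself. These errors accumulate over generations. They need not have equal lengths, and a later one may copy part of an earlier one, as in
\[
ACGT\;\to\;ACG\underline{CG}T\;\to\;ACGC\underline{ACGC}GT .
\]
For one fixed duplication length, Lenz, Wachter-Zeh and Yaakobi \cite{LWY17,LWY19} proved that a code corrects $t$ tandem duplications exactly when it corrects $t$ of the inverse operations, called tandem deletions. Their sphere packing bound for duplication codes rests on this equivalence. We ask how far the approach extends when the errors are only required to have length at least $\ell$, where $\ell\ge\log_q n$. For $\ell\ge(1+\varepsilon)\log_q n$, it turns out that both error types have vanishing redundancy up to $\Theta(\ell/\log\ell)$ errors. Beyond that point, only the deletions do.

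Codes correcting any number of duplications of a fixed length were constructed from irreducible words in \cite{Jain}. For fixed length and fixed $t$, the optimal redundancy is $t\log_q n+O(1)$ \cite{KT}. The closest work to ours is that of Goshkoder, Polyanskii and Vorobyev \cite{GPV}, who correct a \emph{single} duplication of any length at least $\log_q n+\omega(1)$ with at most one redundant symbol. Yu and Schwartz \cite{YuS} treat several duplications that are disjoint or have equal lengths, and Sun and Ge \cite{SG} treat disjoint long palindromic duplications. We impose neither restriction. For this model we know of no earlier code with bounded redundancy for $t\ge2$, and of no earlier determination of the number of errors at which redundancy becomes necessary. Our codes are obtained by counting, and we do not address efficient encoding or decoding.

\subsection{Preliminaries}
The alphabet is $\mathbb Z_q$ with $q\ge2$ fixed, and $\log$ means $\log_q$. We write $X[i,j]=X_i\cdots X_j$ for a \emph{factor} of a word $X$, and call a factor of length $k$ a $k$-factor. A \emph{long duplication} maps $uvw$ to $uvvw$, where $|v|\ge\ell$, and a \emph{long deletion} is the inverse operation. A word reached from $X$ by zero or more long duplications is a \emph{descendant} of $X$.

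A code $\mathcal C\subseteq\mathbb Z_q^n$ corrects $t$ long duplications if no word can be reached from two distinct codewords by at most $t$ long duplications each. The least redundancy $n-\log|\mathcal C|$ of such a code is denoted by $r(n,\ell,t)$. The corresponding quantity for long deletions is $r^\delta(n,\ell,t)$. Throughout, $n\to\infty$, the parameters $t\ge1$ and $\ell$ may depend on $n$, and
\[
\log n\le\ell\le n/3 .
\]
Implied constants depend only on $q$ and, where it appears, on a fixed $\varepsilon>0$.

Let $\rho_k(X)$ be the number of positions of $X$ at which a $k$-factor starts that also starts at an earlier position. A word with $|X|\ge k$ has $|X|-k+1-\rho_k(X)$ distinct $k$-factors, and at most $\rho_k(X)$ of them occur more than once. Extending $X$ on either side does not decrease $\rho_k(X)$.

\section{Relationship of Long Duplication and Deletion Codes}
If two distinct words of equal length are confused by a single error on each side, the two errors have the same length. For $t=1$, the equivalence of \cite[Theorem 1]{LWY17} therefore still holds. Moreover, long deletions are easy to correct for every $t$.

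\begin{proposition}\label{prop:del}
If $\ell-\log n\to\infty$, then $r^\delta(n,\ell,t)=o(1)$, uniformly in $t$.
\end{proposition}
\begin{proof}
The fraction of words with a factor $vv$, $|v|\ge\ell$, is at most $\sum_{h\ge\ell}nq^{-h}\le2nq^{-\ell}$. The other words admit no long deletion and thus form a code. \qed
\end{proof}

These words need not correct several duplications. The next example is built on a well-known word with two duplication roots.

\begin{example}
Let $q=4$ and $\ell=2$. We have $012\to01212\to012101212$ and $0121012\to012101212$. The words $012\,3\,0121012$ and $0121012\,3\,012$ contain no square, so they form a code that corrects any number of deletions. Both reach $012101212\,3\,012101212$ by three long duplications.
\end{example}

The following two theorems are our main results. The first locates the length at which the redundancy for $t$ duplications vanishes.

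\begin{theorem}\label{thm:length}
\begin{enumerate}
\item[(i)] If $\ell\ge\log n+164\,t\log\ell$, then $r(n,\ell,t)=o(1)$.
\item[(ii)] If $t\ge70$ and $\ell\le\log n+\frac1{20}t\log\ell$, then $r(n,\ell,t)=\Omega(\min\{n,t\log\ell\})$.
\end{enumerate}
\end{theorem}

For fixed $t\ge70$, the critical length is thus $\log n+\Theta(t\log\log n)$. By Proposition~\ref{prop:del}, the gap between $r$ and $r^\delta$ can be unbounded even for a constant number of errors. The second theorem concerns larger $\ell$.

\begin{theorem}\label{thm:number}
Fix $\varepsilon>0$.
\begin{enumerate}
\item[(i)] If $\ell/\log n\to\infty$ and $t\le(1-\varepsilon)\ell/\log\ell$, then $r(n,\ell,t)=o(1)$.
\item[(ii)] If $\ell\ge(1+\varepsilon)\log n$ and $t\ge(2+\varepsilon)\ell/\log\ell$, then
\[
r(n,\ell,t)=\Theta(\min\{n,t\log t\}).
\]
\end{enumerate}
\end{theorem}

Both are proved in Section~\ref{sec:bounds}, using the description of intersecting error spheres developed next.

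\section{Intersections of Long Duplication Spheres}
\begin{definition}[Merging cost]
The \emph{merging cost} $d(X,X')$ is the least value of $s+s'$ such that some word is reached from $X$ by $s$ and from $X'$ by $s'$ long duplications. It is $\infty$ if there is no common descendant.
\end{definition}
The two words may have different lengths. If two codewords are confused by $t$ errors, their merging cost is at most $2t$. We first cut a pair of small cost into short pairs. We then show that a short unequal pair forces $\ell$ consecutive symbols to repeat earlier symbols, in one of few possible ways.

\subsection{Leftmost and Rightmost Copies}
A \emph{history} is a sequence of long duplications leading from a word $X$ of length $m\ge\ell$ to a word $y$. Applying it to $(1,2,\dots,m)$ gives the \emph{label word} $\lambda$, which satisfies $y_p=X_{\lambda_p}$. Let $F(j)$ and $L(j)$ be the positions of the leftmost and rightmost label $j$ in $\lambda$. Primed symbols refer to a second history, leading from $X'$ to the same word $y$.

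\begin{lemma}\label{lem:first}
A history with $s$ duplications has the following properties.
\begin{enumerate}
\item[(a)] $F$ is strictly increasing, $F(j)=j$ for $j\le\ell$, and $F(j+1)=F(j)+1$ for all but at most $s$ values of $j$.
\item[(b)] $\lambda_{F(j)-h}=j-h$ whenever $0\le h\le\ell$ and $h<j$.
\item[(c)] The prefix $y[1,F(j)]$ is obtained from $X[1,j]$ by those duplications whose block $v$, at the time it is copied, lies strictly to the left of the leftmost label $j$.
\end{enumerate}
The mirror images of these statements hold for $L$ and suffixes.
\end{lemma}
\begin{proof}
We use induction on $s$ and consider a step $uvw\to uvvw$ on the label word. If the leftmost $j$ lies in $uv$, then its position and the prefix ending there are unchanged. If it lies in $w$, it moves right by $|v|$, and the prefix ending there undergoes the same duplication. In that case the $\ell$ labels in front of it lie in the suffix $vw$ and are unchanged. The labels of the first kind form an initial segment that contains $1,\dots,\ell$. All three claims follow. The mirror statements follow by reversing all words. \qed
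\end{proof}

\begin{corollary}\label{cor:ends}
If $X\ne X'$ and $d(X,X')<\infty$, then both words have length at least $\ell$, and they agree in their first $\ell$ and in their last $\ell$ symbols.
\end{corollary}
\begin{proof}
A word shorter than $\ell$ has no other descendant and descends from no other word. The rest is Lemma~\ref{lem:first}(a) and its mirror image. \qed
\end{proof}

\subsection{Splitting Long Words}
A duplication creates at most $k-1$ new $k$-factors. This kind of count is familiar from duplication distances \cite{ABFJ} and string attractors \cite{KP}. We use it to find a place where two histories can be cut simultaneously.

\begin{lemma}\label{lem:split}
Let $X\ne X'$, $\tau=d(X,X')<\infty$ and $1\le k\le\ell$. Suppose that
\[
|X|-2\rho_k(X)-\rho_k(X')>(\tau+1)k .
\]
Then $X=UWV$ and $X'=U'WV'$, where $|W|=k$, the words $U,V$ are nonempty, and
\[
d(UW,U'W)+d(WV,WV')\le\tau .
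\]
\end{lemma}
\begin{proof}
Fix two histories with $\tau$ duplications in total that end in the same word $y$. Call a word of length $k$ a \emph{junction word} if, in some step $uvw\to uvvw$ of either history, it occurs across the boundary between the two copies of $v$. There are at most $\tau(k-1)$ junction words.

From the distinct $k$-factors of $X$, discard the junction words, those repeated in $X$, those repeated in $X'$, and the prefix and suffix of $X$. Since $\tau\ge1$, at least
\[
|X|-2\rho_k(X)-\rho_k(X')-(\tau+1)(k-1)-2>0
\]
remain. Let $W=X[i,j]$ be one of them.

An occurrence of $W$ in $uvvw$ lies in $uv$ or in $vw$, so it was present with the same labels one step earlier. Hence every occurrence of $W$ in $y$ carries consecutive labels in both histories. By Lemma~\ref{lem:first}(b), one occurrence ends at $F(j)$. It follows that $W$ occurs in $X'$, necessarily once, say as $X'[i',j']$. Every occurrence in $y$ thus has the labels $i,\dots,j$ in the first history and $i',\dots,j'$ in the second. By Lemma~\ref{lem:first}(b), the leftmost one ends at $F(j)=F'(j')$. Symmetrically, the rightmost one starts at $L(i)=L'(i')$.

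By Lemma~\ref{lem:first}(c), $y[1,F(j)]$ is a common descendant of $UW$ and $U'W$, and $y[L(i),|y|]$ is a common descendant of $WV$ and $WV'$. It remains to check that no duplication is used for both. In the first history, the block of such a duplication would lie strictly between the rightmost $i$ and the leftmost $j$. At every stage there is a label $i$ exactly $k-1$ places before the leftmost $j$. The block would thus be shorter than $k\le\ell$, which is impossible. The same argument applies to the second history. \qed
\end{proof}

\subsection{Short Words with a Common Descendant}
\begin{definition}[Pattern]
The \emph{pattern} of two histories ending in the same word is the pair of sequences $(\varphi,\varphi')$ given by $\varphi_j=\lambda'_{F(j)}$ for $j\le|X|$ and $\varphi'_j=\lambda_{F'(j)}$ for $j\le|X'|$.
\end{definition}
We have $X_j=X'_{\varphi_j}$ and $X'_j=X_{\varphi'_j}$. In particular, the pattern determines $|X|$, and together with $X$ it determines $X'$. Although $y$ may be exponentially long, there are few patterns.

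\begin{lemma}\label{lem:patterns}
Let $\tau\ge1$ and $M\ge\max\{3,\tau+1\}$. Pairs of histories with $|X|,|X'|\le M$ and at most $\tau$ duplications in total have at most $M^{24\tau}$ different patterns.
\end{lemma}
\begin{proof}
There are at most $M^4$ choices for $|X|$, $|X'|$ and the numbers $s,s'$ of duplications. Consider the first history and put $J_0=(1,\dots,|X|)$. If step $i$ acts on the labels as $uvw\to uvvw$, put $J_i=\alpha_i\beta_i$. Here $\alpha_i$ consists of the last $M$ labels of $uv$ and $\beta_i$ of the first $M$ labels of $vw$, or of all labels if there are fewer. By induction, every factor of length at most $M$ of the label word after step $i$ is a factor of one of $J_0,\dots,J_i$.

Given these words, such a factor is specified by an index, a starting point and a length, possibly zero. This gives at most $M\cdot2M\cdot(M+1)\le M^4$ possibilities. Both $\alpha_i$ and $\beta_i$ are factors of the label word after step $i-1$. Hence $2s$ specifications determine all $J_i$, and $2s'$ more determine all $J'_i$.

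By Lemma~\ref{lem:first}(a), $\varphi$ is a concatenation of at most $s+1$ factors of $\lambda'$, and $\varphi'$ of at most $s'+1$ factors of $\lambda$. All of them have length at most $M$. In total, $3\tau+2$ specifications suffice, and $M^{4+4(3\tau+2)}\le M^{24\tau}$. \qed
\end{proof}

\begin{definition}[Rule]
A \emph{rule} is a vector $(g_1,\dots,g_\ell)$ of positive integers. A word $x$ \emph{obeys} it if, for some $p$, we have $x_{p+h}=x_{p+h-g_h}$ for $h=1,\dots,\ell$, with all indices in range.
\end{definition}
Revealing symbols from left to right shows that a uniformly random word of length $n$ obeys a given rule with probability at most $nq^{-\ell}$.

\begin{lemma}\label{lem:rules}
For $\tau$ and $M$ as in Lemma~\ref{lem:patterns}, there is a set $\mathcal R(\tau,M)$ of at most $M^{27\tau}$ rules with the following property. If $X\ne X'$, $|X|,|X'|\le M$ and $d(X,X')\le\tau$, then $X$ or $X'$ obeys a rule of $\mathcal R(\tau,M)$.
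\end{lemma}
\begin{proof}
Fix two histories that attain $d(X,X')$. Append a new end symbol to $X$, $X'$ and $y$. The histories remain valid and never copy it.

Call $(j,j')$ a \emph{meeting} if $F(j)=F'(j')$. Meetings are linearly ordered, since $F$ and $F'$ are increasing. At the meeting $(\ell,\ell)$ the prefixes of $X$ and $X'$ are equal. At the meeting of the end symbols they are different. Hence there are consecutive meetings $(a,a)$ and $(b,b')$ with
\[
a\ge\ell,\qquad X[1,a]=X'[1,a],\qquad X[1,b]\ne X'[1,b'] .
\]
By symmetry assume $b\ge b'$. For each $j\in\{b-\ell,\dots,b-1\}$ we find an earlier position of $X$ that carries the symbol $X_j$.

Suppose first that $a<j<b$. We have $F'(\varphi_j)\le F(j)$, and equality would give a meeting between the two consecutive ones. Thus $F'(\varphi_j)<F(j)<F'(b')$, and in particular $\varphi_j<b'$. In the same way, $a<j'<b'$ implies $F(\varphi'_{j'})<F'(j')$ and $\varphi'_{j'}<b$. Starting from $j$, apply $\varphi$ and $\varphi'$ alternately. The symbol stays the same, and the position of the leftmost copy decreases strictly as long as the label exceeds $a$. We therefore reach a label $i\le a$. Since $X_i=X'_i$, we obtain $X_j=X_i$ with $i<j$.

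Now suppose that $b-\ell\le j\le a$. Lemma~\ref{lem:first}(b) gives $X[b-\ell,b]=X'[b'-\ell,b']$. If $b=b'$, this and $X[1,a]=X'[1,a]$ would imply $X[1,b]=X'[1,b']$. So $g=b-b'$ is positive, and $X_j=X'_{j-g}=X_{j-g}$.

None of these positions holds the end symbol. The original word $X$ thus obeys a rule that depends only on the pattern and on $(a,b,b')$. There are at most $M^{24\tau}M^3\le M^{27\tau}$ such rules. \qed
\end{proof}

\subsection{Constructing Common Descendants}
For the converse bounds we spell out a word piece by piece, as in Lempel--Ziv decoding.

\begin{lemma}\label{lem:build}
Let $X=Pz_1\cdots z_s$. Suppose that each piece $z_i$ has an occurrence inside $P$ that starts at least $\ell$ positions before the piece itself. Then $s$ long duplications turn $P$ into a word with prefix $X$. The mirror statement holds for suffixes.
\end{lemma}
\begin{proof}
Suppose the current word has the prefix $Pz_1\cdots z_{i-1}$. Duplicate the block that runs from the start of the given occurrence of $z_i$ to the end of this prefix. The block has length at least $\ell$ and begins with $z_i$, so the new word has the prefix $Pz_1\cdots z_i$. \qed
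\end{proof}

This process leaves unwanted symbols behind, and both histories must produce the same ones. The next lemma arranges this. It adapts an argument from the theory of idempotent semigroups \cite{GR} so that only duplications are used. A related device for palindromic duplications appears in \cite{YoS}.

\begin{lemma}\label{lem:merge}
Let $X=PBQ$ and $X'=PB'Q$ have length at least $\ell$. Suppose that $s$ long duplications turn $P$ into a word with prefix $X'$, and that $s$ long duplications turn $Q$ into a word with suffix $X$. Then $X$ and $X'$ reach a common descendant by $2s+1$ long duplications each.
\end{lemma}
\begin{proof}
By assumption there are words $Y,Y'$ such that $X$ reaches $X'Y$ and $X'$ reaches $Y'X$, each in $s$ steps. Writing the number of steps above the arrows, we obtain
\begin{align*}
X&\xrightarrow{\;s\;}X'Y\xrightarrow{\;1\;}X'X'Y\xrightarrow{\;s\;}Y'XX'Y,\\
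X'&\xrightarrow{\;s\;}Y'X\xrightarrow{\;1\;}Y'XX\xrightarrow{\;s\;}Y'XX'Y,
\end{align*}
which proves the claim. \qed
\end{proof}

\section{Bounds on the Code Size}\label{sec:bounds}
\subsection{Existence of Large Codes}
\begin{lemma}\label{lem:exist}
Let $\ell\ge\log n+2\log\ell$ and put
\[
\tau_0=\left\lfloor\frac{\ell-\log n-2\log\ell}{81\log\ell}\right\rfloor .
\]
If $2t\le\tau_0$, then $r(n,\ell,t)=O(\ell^{-2})$. For every $t$,
\begin{equation}\label{eq:upper}
r(n,\ell,t)\le\frac{2t\log n}{\tau_0+1}+O(t\log(t\ell)).
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal T$ be the set of words $x\in\mathbb Z_q^n$ with the following two properties.
\begin{enumerate}
\item[(T1)] Every factor $X$ of $x$ with $|X|\ge\ell^3$ satisfies $\rho_\ell(X)\le|X|/6$.
\item[(T2)] The word $x$ obeys no rule of $\mathcal R(\tau_0,\ell^3)$. For $\tau_0=0$ this set is empty.
\end{enumerate}
We have $nq^{-\ell}\le\ell^{-2}$ and $n^2\le q^{2\ell}$. By Lemma~\ref{lem:repeat} in the appendix, (T1) fails for a fraction of at most $q^{2\ell}(6\mathrm e/\ell)^{\ell^2/6}$ of all words. Property (T2) fails for a fraction of at most $nq^{-\ell}\ell^{81\tau_0}\le\ell^{-2}$. Hence $|\mathcal T|\ge(1-2\ell^{-2})q^n$ for large $n$.

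Let $X\ne X'$ be factors of words in $\mathcal T$, with finite cost $\tau=d(X,X')$ and $|X|\ge|X'|$. Suppose that $|X|>\max\{\ell^3,4\tau\ell\}$. Extending $X'$ to a factor of length $|X|$ shows that $\rho_\ell(X')\le|X|/6$. Therefore
\[
|X|-2\rho_\ell(X)-\rho_\ell(X')\ge|X|/2>(\tau+1)\ell ,
\]
and Lemma~\ref{lem:split} with $k=\ell$ splits the pair into two pairs, each of smaller total length.

Now let $x,x'\in\mathcal T$ with $d(x,x')\le2t$, and split repeatedly until no pair of this kind is left. We obtain pieces $X^{(1)},X^{(2)},\dots$ of $x$ and corresponding pieces $X'^{(1)},X'^{(2)},\dots$ of $x'$. In both words, consecutive pieces overlap in exactly $\ell$ symbols. The costs $\tau_i=d(X^{(i)},X'^{(i)})$, $i\ge1$, sum to at most $2t$. In each unequal pair, both lengths are at most $\max\{\ell^3,4\tau_i\ell\}$.

An unequal pair with $\tau_i\le\tau_0$ would have both lengths at most $\ell^3$, because $\tau_0\le\ell$. By Lemma~\ref{lem:rules}, this contradicts (T2). So every unequal pair costs at least $\tau_0+1$. If $2t\le\tau_0$, there is no unequal pair and $x=x'$. In this case $\mathcal T$ itself is a code, which proves the first claim.

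For general $t$, fix $x$ and count the possible words $x'$. By Corollary~\ref{cor:ends}, corresponding pieces share their first $\ell$ symbols. Thus $x'$ arises from $x$ by replacing, for each unequal pair, the rest of $X^{(i)}$ with the rest of $X'^{(i)}$. These parts of $x$ are disjoint. It follows that $x'$ is determined by the ordered list of the costs, starting positions and patterns of the unequal pairs.

There are $4^t$ sequences of positive costs with sum at most $2t$, including the empty one. There are at most $n^{2t/(\tau_0+1)}$ choices of starting positions. By Lemma~\ref{lem:patterns} with $M=\max\{\ell^3,8t\ell\}$, there are at most $M^{48t}$ choices of patterns. Choosing codewords greedily from $\mathcal T$ gives a code of size at least $|\mathcal T|/(4^tn^{2t/(\tau_0+1)}M^{48t})$, which is \eqref{eq:upper}. \qed
\end{proof}

The hypothesis of Theorem~\ref{thm:length}(i) implies $\tau_0\ge2t$, so that part is proved. If $\ell\ge(1+\varepsilon)\log n$, then $\tau_0+1=\Omega(\ell/\log\ell)$, and \eqref{eq:upper} becomes $O(t\log(t\ell))$. For $t\ge\ell/\log\ell$ this is $O(t\log t)$. Together with $r\le n$, this gives the upper bound in Theorem~\ref{thm:number}(ii).

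When $\ell$ is much larger than $\log n$, splitting at shorter factors gives a better constant.

\begin{proof}[of Theorem~\ref{thm:number}(i)]
Fix a small $\eta>0$ and put $k(m)=\lceil(1+\eta)\log m\rceil$. For large $n$ we have $k(m)\le\ell$ for all $m\le n$. Let $\mathcal C$ consist of the words in which every factor $X$ of length $m\ge\ell$ satisfies $\rho_{k(m)}(X)\le\eta m$. By Lemma~\ref{lem:repeat}, a given factor violates this with probability at most $(m^{-\eta/2})^{\eta m/k(m)}\le q^{-\eta^2m/4}$. Since $n^2q^{-\eta^2\ell/4}\to0$, the redundancy of $\mathcal C$ is $o(1)$.

Suppose that $\mathcal C$ does not correct $t$ long duplications. Among all pairs $X\ne X'$ of factors of codewords with $d(X,X')\le2t$, choose one of least total length. Let $m=|X|\ge|X'|\ge\ell$ and $k=k(m)$. As before, $\rho_k(X')\le\eta m$. A split as in Lemma~\ref{lem:split} would yield a shorter unequal pair, so
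\begin{equation}\label{eq:minimal}
(1-3\eta)m\le(2t+1)k .
\end{equation}

We claim that $m\ge(2-3\eta)\ell$, and may assume $m<2\ell$. By Corollary~\ref{cor:ends}, $g=m-|X'|$ is positive, since otherwise $X=X'$. The same corollary gives $X_p=X'_{p-g}=X_{p-g}$ for $m-\ell<p\le\ell$. Hence $\eta m\ge\rho_k(X)\ge2\ell-m-k$, and the claim follows from $k=o(\ell)$.

Since $m/\log m$ is increasing, \eqref{eq:minimal} now yields $t\ge(1-O(\eta))\ell/\log\ell$ for large $n$. This is a contradiction if $\eta$ is small in terms of $\varepsilon$. \qed
\end{proof}

\subsection{Bound for Many Duplications}
\begin{lemma}\label{lem:many}
If $t\ge(2+\varepsilon)\ell/\log\ell$, then $r(n,\ell,t)=\Omega(\min\{n,t\log t\})$.
\end{lemma}
\begin{proof}
The hypothesis implies $t\to\infty$ and $\ell\le(1+o(1))\,t\log t/(2+\varepsilon)$. Fix $0<\gamma\le1/9$ with $4\gamma+2/(2+\varepsilon)<1$, and put
\[
b=\lfloor\gamma\min\{n,t\log t\}\rfloor,\qquad k=\lfloor\log(t/\log t)\rfloor .
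\]
Let $D$ be a de Bruijn word that contains every word of length $k$, so that $|D|=q^k+k-1=o(t)$. Since $2\ell+3b\le n$, every word of length $n$ can be written as
\[
x=R\,G\,B\,G'R'\,V,\qquad |R|=|R'|=\ell,\quad|G|=|B|=|G'|=b .
\]
Call $x$ \emph{good} if each of $G$ and $G'$ contains all $q$ symbols. We show that two good words that differ only in their middle parts $B$ and $B'$ are confused by $t$ errors.

Apply Lemma~\ref{lem:build} with single symbols as pieces. It turns $RG$ into a word with suffix $P=DRG$, and $G'R'$ into a word with prefix $Q=G'R'D$. We perform these $2|D|$ duplications identically in both words. The results differ only in the factors $PBQ$ and $PB'Q$.

Cut $B'Q$ into $s=\lceil(\ell+2b+|D|)/k\rceil$ pieces of length at most $k$. Each piece occurs in the prefix $D$ of $P$, and $R$ provides the distance required by Lemma~\ref{lem:build}. Symmetrically, $PB$ consists of $s$ pieces from the suffix $D$ of $Q$. By Lemma~\ref{lem:merge}, the two words reach a common descendant. For large $n$, each of them uses
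\[
2|D|+2s+1\le\Big(\frac2{2+\varepsilon}+4\gamma+o(1)\Big)t\le t
\]
duplications.

A code therefore has at most $q^{n-b}$ good words. At most $2q(1-1/q)^bq^n$ words are not good. Hence the redundancy is $\Omega(b)$. \qed
\end{proof}
This completes the proof of Theorem~\ref{thm:number}.

\subsection{Bound for Few Duplications}
With few errors we cannot spell out $\ell$ arbitrary symbols. We use instead the rare places where a word nearly repeats itself.

\begin{lemma}\label{lem:few}
Let $k=\lfloor\frac12\log\ell\rfloor$, and let the integer $s\ge1$ satisfy $sk\le\ell/2$ and $4s+14\le t$. Then
\[
r(n,\ell,t)\ge\log n-\ell+sk-\log\ell-O(1).
\]
\end{lemma}
\begin{proof}
Let $G=01\cdots(q-1)$. Call a word of length $\beta=2\ell+4q+1$ a \emph{site} if it has the form $PcQ$, where the \emph{centre} $c$ is any symbol and
\[
P=G\,D\,Z\,E\,G,\qquad Q=G\,D\,Z'E\,G .
\]
Here $Z,Z'$ are arbitrary words of length $sk$. The words $D$ and $E$ have lengths $\lfloor(\ell-sk)/2\rfloor$ and $\lceil(\ell-sk)/2\rceil$, and each must contain all words of length $k$.

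A random word of length $m\ge\lfloor\ell/4\rfloor$ misses some word of length $k$ with probability at most $q^k\exp(-\lfloor m/k\rfloor q^{-k})$. This is $o(1)$, because $q^k\le\sqrt\ell$. For large $n$, a random word of length $\beta$ is thus a site with probability $p\ge\frac12q^{-4q-\ell+sk}$.

Let $c'$ be another symbol. Cut $c'Q$ into the $s+3$ pieces $c'$, $GD$, the $s$ consecutive $k$-factors of $Z'$, and $EG$. They occur in $P$ in the first $G$, in $GD$, in $D$ and in $EG$, respectively. Each of these occurrences starts at least $\ell$ positions before its piece. The mirror statement holds for $Pc$ and $Q$. By Lemmas~\ref{lem:build} and~\ref{lem:merge}, $PcQ$ and $Pc'Q$ reach a common descendant by $2s+7$ duplications each.

Divide the positions into $N=\lfloor n/\beta\rfloor$ blocks of length $\beta$ and a remainder. Whether a block is a site does not depend on its centre. We can therefore partition $\mathbb Z_q^n$ into classes of words that differ only in the centres of their sites. A class with $S$ sites is a copy of $\mathbb Z_q^S$. Since $t\ge2(2s+7)$, the codewords in a class have pairwise Hamming distance at least $3$. By the Hamming bound, they make up at most a fraction $1/(S+1)$ of the class.

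For a random word, $S$ is binomial with parameters $N$ and $p$. Hence every code satisfies
\[
\frac{|\mathcal C|}{q^n}\le\mathbb E\,\frac1{S+1}=\frac{1-(1-p)^{N+1}}{(N+1)p}\le\frac{\beta}{np}.
\]
Taking logarithms gives the statement. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:length}(ii)]
If $t\ge3\ell/\log\ell$, then $\log t=\Omega(\log\ell)$ and Lemma~\ref{lem:many} applies. Otherwise put $s=\lfloor t/5\rfloor$ in Lemma~\ref{lem:few}. Then $sk\le0.3\,\ell$, and $4s+14\le t$ because $t\ge70$. Further, $s\ge13t/70$, so $sk\ge0.09\,t\log\ell$ for large $n$. We obtain
\[
r(n,\ell,t)\ge\Big(0.09-\frac1{20}-\frac1{70}\Big)t\log\ell-O(1)=\Omega(t\log\ell),
\]
as claimed. \qed
\end{proof}

\subsection{Comparison with Deletion and Burst Insertion Correcting Codes}
Table~\ref{tab:comp} compares the error models. The second row follows from Proposition~\ref{prop:del} and the fixed-length equivalence of \cite{LWY17}. For the last row, note that words $uv$ and $uv'$ with $|v|=|v'|=t\ell$ both reach $uvv'$ by $t$ burst insertions of length $\ell$.

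\begin{table}[ht]
\centering
\caption{Optimal redundancy for $t$ errors when $\ell/\log n\to\infty$ and $\ell\le n/3$}
\label{tab:comp}
\begin{tabular}{l@{\quad}c@{\quad}c}
\hline
Error type & $t\le(1-\varepsilon)\frac{\ell}{\log\ell}$ & $t\ge(2+\varepsilon)\frac{\ell}{\log\ell}$\\
\hline
Tandem deletions, lengths $\ge\ell$ & $o(1)$ & $o(1)$\\
Tandem duplications, length $\ell$ & $o(1)$ & $o(1)$\\
Tandem duplications, lengths $\ge\ell$ & $o(1)$ & $\Theta(\min\{n,t\log t\})$\\
Burst insertions, length $\ell\le n/t$ & $\ge t\ell$ & $\ge t\ell$\\
\hline
\end{tabular}
\end{table}

A bound that is valid for all deletion correcting codes, such as the generalized sphere packing bound on deletion spheres, cannot give more than the first row. It is therefore correct to within $o(1)$ for duplications in the left column, while for $t\ge n/\log n$ it falls short by $\Theta(n)$. We have not closed the factor of two between the columns. For $2\le t<70$, we also leave open whether the term of order $\log\log n$ in Theorem~\ref{thm:length}(i) is needed.

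\appendix
\section{Repeated Factors in a Random Word}
\begin{lemma}\label{lem:repeat}
Let $X$ be uniform in $\mathbb Z_q^m$, let $0<\eta<1$, and suppose that $\theta=\mathrm e\,kmq^{-k}/\eta$ is at most $1$. Then $\Pr[\rho_k(X)\ge\eta m]\le\theta^{\eta m/k}$.
\end{lemma}
\begin{proof}
If $\rho_k(X)\ge\eta m$, then $h=\lceil\eta m/k\rceil$ of the positions counted by $\rho_k(X)$ are congruent modulo $k$. The $k$-factors starting there are disjoint. These positions, and an earlier starting position for each of them, can be chosen in at most $\binom mh m^h\le(\mathrm e\,km/\eta)^h$ ways. Each choice requires the symbols at $kh$ distinct positions to equal specified earlier symbols, which has probability $q^{-kh}$. The union bound gives $\theta^h\le\theta^{\eta m/k}$. \qed
\end{proof}

\end{document}
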